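# Minimax Quantiles of Gaussian Bandits under Arbitrary Mutual-Information-Private Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bongole, Zamani, Oechtering and Skoglund formulated minimax quantiles for interactive problems under a mutual-information (MI) privacy budget $\varepsilon$. Their explicit private bounds are converses for one mechanism, coordinatewise Gaussian noise, and cover at most two arms. We remove the restriction on the mechanism, allow any number of arms, and prove matching upper bounds. Consider the $K$-armed Gaussian bandit with horizon $T$, and let $\Gamma=\log((1+K/\varepsilon)/\delta)$. For $\delta\le1/4$ and $\varepsilon\ge C\log K$, the minimax $(1-\delta)$-quantile of the pseudo-regret is, up to universal constants,
$$\min\Big\{T,\ (K\Gamma)^{1/3}T^{2/3},\ \sqrt{KT}\,\big[\Gamma(\Gamma+K/\varepsilon)\big]^{1/4}\Big\}.$$
The lower bound holds for every $\varepsilon$. A condition on the budget is necessary for the upper bound. For $\delta<1/K$, regret of order $\sqrt T$ is achievable when $\varepsilon>\log K$ and impossible when $\varepsilon<\log K$. Below one bit, every mechanism has linear regret. We also give a two-point template valid for all mechanisms, and show that privacy and confidence have additive costs in Gaussian mean estimation.

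## I. Introduction

A bound on expected regret says little about the runs on which a learner does badly. The minimax quantile measures such runs directly: it is the least loss that can be guaranteed with probability $1-\delta$ in every environment [2]. Bongole et al. [1] developed converse methods for this criterion in the interactive statistical decision making (ISDM) framework of [3]. One application is a lower bound of order $\min\{T,\sqrt{KT\log(1/\delta)}\}$ for non-private $K$-armed Gaussian bandits [1, Thm. 8].

Privacy adds a second requirement. In [1], a procedure is $\varepsilon$-MI-private if its released output $Y$ and the raw data $S$ satisfy $I(S;Y)\le\varepsilon$ under every model. The principal private result [1, Thm. 5] concerns the subclass of procedures that add independent Gaussian noise to each observation. For this subclass and a fixed budget, the estimation error does not vanish and the two-armed regret is linear [1, Thms. 9 and 10].

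These results leave open how much of the loss is due to the privacy constraint and how much to the mechanism. We answer this question for the full private class of [1], with the same models, losses and sensitive object.

### A. Contributions

- Section II reviews earlier work, and Section III fixes the setting.
- Section IV proves information inequalities for every MI-private procedure (Theorem 1). They give a counterpart of [1, Thm. 5] with no assumption on the mechanism (Corollary 1).
- Section V gives the rounding and elimination routines used for achievability.
- Section VI contains the main results. Theorem 3 identifies $\log K$ as the exact budget threshold for $\sqrt T$ regret. Theorem 4 determines the minimax quantile, up to universal constants, once the budget exceeds a constant multiple of this threshold. Theorem 2 treats mean estimation.
- Section VII lists the cases that remain open. Complete proofs are in the appendix.

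## II. Related Work

### A. Minimax quantiles

Ma, Verchand and Samworth [2] gave quantile versions of Le Cam's and Fano's methods, and [1] extended them to ISDM. Esposito [4] derives non-interactive quantile converses from a Neyman–Pearson bound. Bongole et al. [5] lower bound Bayesian conditional value-at-risk under local differential privacy. These later papers do not address bandits under an MI budget.

### B. Information constraints

Barnes and Özgür [6] bound Fisher information by mutual information and deduce estimation lower bounds for arbitrary channels. Theorem 1(a) adapts their principle to adaptive sampling, and the term $1/(T\varepsilon)$ in Theorem 2 is the quantile analogue of their bound. For bandits, Huang et al. [7] show that near-minimax regret forces a coarse profile of the pull counts to carry $\Omega(K)$ bits about the instance. Our converse in Theorem 4 also works with pull counts, and gives the dependence of the regret on the budget.

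### C. Replicability

Replicable bandit algorithms [8]–[10] aim to repeat their actions across runs that share a random seed. We borrow their device of random elimination thresholds. Closer to our setting, Chen et al. [11] restrict a policy to a short list of likely action sequences. They obtain regret $\widetilde O(\sqrt{KT})$ with $2^K$ sequences and $\widetilde O(K^{3/2}\sqrt T/\delta)$ with $O(K/\delta)$ sequences, and show that $K-1$ sequences do not allow sublinear regret. That converse does not apply to MI privacy, since a policy with small leakage may have arbitrarily many likely action sequences.

### D. Positioning of the present paper

To our knowledge, Theorems 3 and 4 are the first matching bounds for the MI-private bandit problem of [1]. Several ingredients are known:

- Our rounding map uses the squared-cosine density from the study of spherical cubes [12] and the sampling schemes of [13], [14].
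- The tournament and its use as a benchmark follow [15], [16].
- The reduction of the random seed is Newman's argument [17].
- The comparison of noise and reward information is a form of the conservation law for directed information [18].
- The summation over scales in Lemma 4 follows the idea of Farrell's bound for sequential tests [19].

## III. The Private Decision Problem and Quantile Criteria

A model is a mean vector $\mu$ in a convex set $\mathcal M\subseteq\mathbb R^K$. In round $t\le T$, a procedure chooses $A_t\in[K]$ as a measurable function of the past raw rewards and an independent seed $\Omega$. It then receives $R_t\sim\mathcal N(\mu_{A_t},1)$.

The sensitive object is $S=(R_1,\dots,R_T)$. The released output $Y$ is a measurable function of $(\Omega,S)$ that includes the actions $A=(A_1,\dots,A_T)$. Privatization before, during or after learning can all be written in this form.

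**Definition 1 (MI privacy [1]).** A procedure is $\varepsilon$-MI-private if $I_\mu(S;Y)\le\varepsilon$ for every $\mu\in\mathcal M$.

**Definition 2 (Private minimax quantile [1]).** For a loss $L$, the quantity $\mathfrak M(\delta;\varepsilon)$ is the infimum of all $r\ge0$ for which some $\varepsilon$-MI-private procedure satisfies
$$\mathbb P_\mu\big(L(\mu,Y)>r\big)\le\delta\qquad\text{for all }\mu\in\mathcal M.\tag{1}$$

In *mean estimation*, $K=1$, $\mathcal M=\mathbb R$, and $L=(\hat\theta-\mu)^2$ for a released estimate $\hat\theta$. In the *bandit problem*, $K\ge2$, $\mathcal M=[0,1]^K$, and $L=\sum_t(\mu^\star-\mu_{A_t})$, where $\mu^\star=\max_a\mu_a$.

### A. Notation

Logarithms are natural. The letters $c,C$ denote positive universal constants that may change between occurrences. We write $N_a$ for the number of pulls of arm $a$, $e_a$ for the $a$th unit vector, and $\mu_A=(\mu_{A_t})_{t\le T}$. The gap of arm $a$ is $\mu^\star-\mu_a$. Finally,
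$$\Lambda_\delta=\log\frac1{4\delta(1-\delta)}.$$

## IV. Lower-Bound Tools for Arbitrary Mechanisms

**Theorem 1 (Consequences of MI privacy).** Fix an $\varepsilon$-MI-private procedure and $\mu\in\mathcal M$.

(a) For $\mu'\in\mathcal M$, the laws of $Y$ satisfy $\operatorname{TV}(P^\mu_Y,P^{\mu'}_Y)\le\|\mu-\mu'\|_\infty\sqrt{T\varepsilon/2}$.

(b) For each real $n\ge0$ there are $v_a(\mu)\ge0$, measurable in $\mu$, with $\sum_av_a(\mu)\le\varepsilon/2$ and
$$\big|\mathbb P_{\mu+he_a}(N_a\le n)-\mathbb P_\mu(N_a\le n)\big|^2\le v_a(\mu)\,(e^{nh^2}-1)\qquad(a\in[K],\ h\in\mathbb R).$$

(c) If $A'$ is a conditionally independent copy of $A$ given $S$, then $\mathbb E_\mu\|\mu_A-\mu_{A'}\|_2^2\le16\varepsilon$.

*Proof sketch.* The output reveals no more about the reward noise than about the rewards. Gaussian entropy inequalities then give all three statements. Details are in the appendix.

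**Corollary 1 (Two-point template).** Let $\delta<1/2$. Suppose $\mu,\mu'\in\mathcal M$ satisfy $L(\mu,y)+L(\mu',y)\ge2\phi$ for all $y$, and
$$\|\mu-\mu'\|_\infty^2<\frac2T\max\Big\{\Lambda_\delta,\frac{(1-2\delta)^2}{\varepsilon}\Big\}.$$
Then $\mathfrak M(\delta;\varepsilon)\ge\phi$.

*Remark 1.* The template suffices for mean estimation. The bandit results need the other two parts of Theorem 1. Part (b) says that all arms share one budget. Part (c) says that the raw rewards nearly determine the sequence of means that was played.

## V. Privatization by Rounding and Elimination

Our bandit policies release only $A$, and we control their leakage through $I(S;A)\le H(A)$. We describe them on an unlimited horizon and stop them at round $T$. Stopping increases neither entropy nor regret. Each empirical mean below uses only the pulls of the current step.

### A. Rounding a Gaussian vector

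For $\rho>0$, define the density
$$f_\rho(v)=\prod_{i=1}^d\rho^{-1}\cos^2\Big(\frac{\pi v_i}{2\rho}\Big),\qquad v\in[-\rho,\rho]^d.$$

**Lemma 1.** Let $X\sim\mathcal N(x_0,I_d)$.

(a) If $V\sim f_\rho$ is independent of $X$, then $I(X;X+V)\le\pi^2d/(2\rho^2)$.

(b) There is a random map $Q_\omega:\mathbb R^d\to\mathbb R^d$, independent of $X$ and not depending on $x_0$, such that $\|Q_\omega(x)-x\|_\infty\le\rho$ always and $H(Q_\omega(X)\mid\omega)\le C(1+d/\rho^2)$.

### B. Coarse elimination

Fix integers $0\le J\le m$ and $q\ge2$, and a number $w_0>0$. Put
$$n=16^m,\qquad n_j=16^{-j}n,\qquad\sigma_j=n_j^{-1/2},\qquad w_j=8^jw_0.\tag{2}$$
All arms start active, and phases run in the order $j=m,\dots,J+1$. In phase $j$, pull each active arm $n_j$ times, and let $b_j$ be the largest empirical mean. Test the active arms in index order, dropping $a$ if
$$b_j-\hat\mu_a>w_j(1+u/q).$$
The offset $u\in[q]$ is chosen by one of the two rules below. Let $O$ be the sequence of test outcomes.

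**Lemma 2.** Suppose $w_J\ge4qy\sigma_J$ with $y\ge\sqrt{2\log K}$, and put $\tau=4Ke^{-y^2/2}$.

(a) With probability at least $1-\tau$, no optimal arm is dropped and, for each $j$, every arm surviving phase $j$ has gap below $3w_j$.

(b) If $q=K$ and all tests use one uniformly random offset $U$, then $H(O\mid U)\le\log2+\tau$.

(c) Let $q=2^K$, and let the $a$th binary digit of $u-1$ be the parity of the number of tests that arm $a$ has passed so far. Then $H(O)\le\log K+\tau$.

### C. A tournament

An $(n,k)$-tournament on $B\subseteq[K]$, with $k\ge4$, starts with the arms of $B$ as contenders. Its $i$th round pulls each contender $i^4n$ times. If there are $l>k$ contenders, it splits them by index into $\lceil l/k\rceil$ groups of size at most $k$ and keeps each group's empirical winner. Otherwise it returns the empirical winner $\hat a$ and that arm's empirical mean $b$.

**Lemma 3.** The tournament has at most $e^{4K/\sqrt k}$ possible action sequences, and its vector of pull counts has Euclidean norm at most $Cn\sqrt K$. Both $b$ and $\mu_{\hat a}$ are within $4D/\sqrt n$ of $\max_{a\in B}\mu_a$, for a random variable $D\ge0$ with $\mathbb Ee^{D^2/4}\le2k$.

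## VI. Applications

### A. Gaussian mean estimation

**Theorem 2 (Private mean estimation).** With $T$ observations, $\varepsilon>0$ and $0<\delta<1/2$,
$$\frac1{2T}\max\Big\{\Lambda_\delta,\frac{(1-2\delta)^2}\varepsilon\Big\}\le\mathfrak M(\delta;\varepsilon)\le\frac1T\Big(4\log\frac2\delta+\frac{\pi^2}\varepsilon\Big).$$

*Proof sketch.* The converse is Corollary 1. For the upper bound, add bounded noise from Lemma 1(a) to the sample mean.

### B. The privacy threshold for Gaussian bandits

**Theorem 3 (Threshold at $\log K$).** Consider the $K$-armed bandit problem.

(a) Let $2\le k\le K$ be an integer, $0<\delta<1/k$ and $0<\varepsilon<\log k$. There is $c_{k,\delta,\varepsilon}>0$, independent of $K$ and $T$, such that
$$\mathfrak M(\delta;\varepsilon)\ge c_{k,\delta,\varepsilon}\,T^{1/(2-2^{2-k})}.$$

(b) If $\varepsilon>\log K$ and $0<\delta<1$, then
$$\mathfrak M(\delta;\varepsilon)\le CK2^K\sqrt{T\log\frac{4K}{\min\{\delta,\ \varepsilon-\log K\}}}.$$

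*Proof sketch.* For (a), start with $k$ tied arms and lower them one at a time, on successively finer scales. Small regret forces each step to split off an event of probability about $1/k$. By Theorem 1(c), the rewards reveal which of the resulting $k$ events occurred. Part (b) uses Lemma 2(c).

*Remark 2.* The exponent in (a) always exceeds $1/2$. Taking $k=K$ shows that $\log K$ is the exact threshold for $\sqrt T$ regret when $\delta<1/K$. Taking $k=2$ gives linear regret below one bit. In the two-armed problem of [1], with $\delta<1/2$ and $\varepsilon$ fixed, the minimax quantile is thus $\Theta(T)$ for $\varepsilon<\log2$ and $\Theta(\sqrt T)$ for $\varepsilon>\log2$. The last lower bound is [1, Thm. 7]. The exponents in (a) also arise for batched bandits [20].

### C. The minimax quantile of $K$-armed bandits

Let $\kappa=K/\varepsilon$ and $\Gamma=\log((1+\kappa)/\delta)$, and define
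$$\Psi=\min\Big\{T,\ (K\Gamma)^{1/3}T^{2/3},\ \sqrt{KT}\,[\Gamma(\Gamma+\kappa)]^{1/4}\Big\}.$$

**Theorem 4 (Matching bounds).** There are universal constants $c,C>0$ such that, for all $K\ge2$, $T\ge1$ and $0<\delta\le1/4$:

(a) $\mathfrak M(\delta;\varepsilon)\ge c\Psi$ for every $\varepsilon>0$;

(b) $\mathfrak M(\delta;\varepsilon)\le C\Psi$ for every $\varepsilon\ge C\log K$.

*Proof sketch.* To guarantee regret $r$, a procedure must pull a constant fraction of the nearly optimal arms about $n=\Gamma T^2/r^2$ times. By Theorem 1(b), this persists for gaps up to order $\sqrt{\kappa/n}$, and those pulls cost regret. The matching policy eliminates arms using jointly rounded estimates and a seed of $O(\log K)$ bits.

### D. Comparison of the bounds

The variance-inflation factor in [1] equals $(1-e^{-2\varepsilon/T})^{-1}\ge T/(2\varepsilon)$. The table uses this bound, takes $\delta\le1/4$, and omits constants.

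| Problem | Coordinatewise Gaussian noise [1] | All MI-private procedures |
|---|---|---|
| Mean estimation | at least $\Lambda_\delta/\varepsilon$ | $(\log(1/\delta)+1/\varepsilon)/T$ |
| Two arms, fixed $\delta,\varepsilon$ | at least $T$ | $T$ if $\varepsilon<\log2$; $\sqrt T$ if $\varepsilon>\log2$ |
| $K$ arms, $\varepsilon\ge C\log K$ | not treated | $\Psi$ |

For long horizons and $C\log K\le\varepsilon\le K/\log(1/\delta)$, the rate is $K^{3/4}\sqrt T\,(\Gamma/\varepsilon)^{1/4}$. It exceeds the bound of [1, Thm. 8] by a factor of order at least $(K/(\varepsilon\log(1/\delta)))^{1/4}$.

For $\varepsilon\ge\max\{C\log K,\ K/\log(1/\delta)\}$, the rate is $\min\{T,\sqrt{KT\log(1/\delta)}\}$. Privacy then costs only a constant factor, and the order in [1, Thm. 8] is attained.

## VII. Conclusion and Future Work

We determined the minimax regret quantile of MI-private Gaussian bandits for budgets above $C\log K$, and located the threshold for $\sqrt T$ regret at $\log K$. Two ranges are not fully resolved. For $\log K<\varepsilon<C\log K$, our bounds match in $T$ but not in $K$. For $\log2\le\varepsilon\le\log K$, we do not know the optimal exponent of $T$. The policy in Theorem 4 uses seeds whose existence is shown probabilistically, so an efficient construction is also open.

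## Appendix: Proofs

### Preliminary facts

Realize the $i$th pull of arm $a$ as $\mu_a+Z_{a,i}$, where $Z$ is a $K\times T$ table of independent standard Gaussians with rows $Z_a$.

The laws of the seed and the first $t$ rounds under $\mu$ and $\mu'$ have KL divergence at most $t\|\mu-\mu'\|_\infty^2/2$. By Pinsker's inequality, an event $E$ determined by those rounds satisfies
$$|\mathbb P_\mu(E)-\mathbb P_{\mu'}(E)|\le\sqrt t\,\|\mu-\mu'\|_\infty.\tag{3}$$

Now let $E\subseteq\{N_a\le x\}$ be a set of action sequences, and let $\mu'=\mu+he_a$. Whether $E$ occurs does not depend on the rewards of arm $a$ beyond the first $\lfloor x\rfloor$. Hence
$$\mathbb P_{\mu'}(E)=\mathbb E\big[\mathbb P_\mu(E\mid Z_a)\,\varrho\big],\qquad\varrho=\exp\Big(h\sum_{i\le x}Z_{a,i}-\lfloor x\rfloor h^2/2\Big),\tag{4}$$
with $x$ replaced by $T$ if it is larger. Here $\mathbb E\varrho=1$ and $\mathbb E\varrho^2\le e^{xh^2}$. Pinsker's inequality and Cauchy–Schwarz give
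$$|\mathbb P_{\mu'}(E)-\mathbb P_\mu(E)|\le|h|\sqrt x,\qquad\mathbb P_{\mu'}(E)^2\le e^{xh^2}\,\mathbb P_\mu(E).\tag{5}$$
The roles of $\mu$ and $\mu'$ may be exchanged.

A nonnegative integer variable with mean $s$ has entropy at most $\log(1+s)+s\log(1+1/s)$, the entropy of a geometric law. Using $\log(1+x)\le\min\{x,\sqrt x\}$ and adding the entropy of the sign, we obtain, for integer-valued $W$,
$$H(W)\le3\sqrt{\mathbb E|W|},\qquad\text{and}\qquad H(W)\le1+\log(1+\mathbb EW)\ \text{ if }W\ge0.\tag{6}$$

### Proof of Theorem 1

Let $\xi=S-\mu_A$, and let $Z'$ list the unused entries of $Z$ in lexicographic order. For each fixed action sequence, $(\xi,Z')$ is a fixed permutation of $Z$. Whether that sequence is played depends only on $\Omega$ and the entries placed in $\xi$. Summing over action sequences shows that $\Omega,\xi,Z'$ are independent and that $\xi,Z'$ are standard Gaussian.

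In particular, $Z'$ is independent of $(\xi,Y)$. Given $Y$, the conditional laws of $Z$ and of $\xi$ therefore have the same divergence from the respective standard Gaussian laws. Thus $I(Z;Y)=I(\xi;Y)$.

Write $\mathsf h$ for differential entropy. Since $Y$ determines $A$, we have $\mathsf h(S\mid Y)=\mathsf h(\xi\mid Y)$. Also
$$\mathsf h(S)\ge\sum_t\mathsf h(R_t\mid R_{<t},\Omega)=\mathsf h(\xi),$$
and both sides are finite. Consequently,
$$I(Z;Y)=I(\xi;Y)\le I(S;Y)\le\varepsilon.\tag{7}$$
A law with mean $v$ has divergence at least $\|v\|_2^2/2$ from the standard Gaussian. Hence, for any random element $W$,
$$\mathbb E\big\|\mathbb E[\xi\mid W]\big\|_2^2\le2I(\xi;W).\tag{8}$$

*(a)* Put $h=\mu'-\mu$. Along the segment $\mu+sh\in\mathcal M$, the score of $(\Omega,S)$ is $\langle\xi,h_A\rangle$, which has mean zero. For an event $E$ determined by $Y$, (7) and (8) give
$$\Big|\frac d{ds}\mathbb P_{\mu+sh}(E)\Big|=\Big|\mathbb E\big[(\mathbf 1_E-\tfrac12)\langle\mathbb E[\xi\mid Y],h_A\rangle\big]\Big|\le\tfrac12\sqrt{2\varepsilon}\,\sqrt T\,\|h\|_\infty.$$
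Integrate over $s\in[0,1]$.

*(b)* Let $v_a(\mu)$ be the variance of $\mathbb P_\mu(N_a\le n\mid Z_a)$. It is measurable in $\mu$ by Fubini's theorem. Pinsker's inequality gives $2v_a\le I(Z_a;Y)$. The rows of $Z$ are independent, so $\sum_aI(Z_a;Y)\le I(Z;Y)\le\varepsilon$.

By (4), the difference of probabilities in (b) is the covariance of $\mathbb P_\mu(N_a\le n\mid Z_a)$ and $\varrho$. Cauchy–Schwarz proves the claim.

*(c)* Since $A\to S\to A'$ is a Markov chain,
$$I(\xi;A,A')=I(\xi;A)+I(S;A'\mid A)\le\varepsilon+I(S;A')\le2\varepsilon.$$
By (8), $\mathbb E[\xi\mid A,A']$ has $L^2$ norm at most $2\sqrt\varepsilon$. By symmetry, the same holds with $\xi'=S-\mu_{A'}$ in place of $\xi$. Finally, $\mu_A-\mu_{A'}=\mathbb E[\xi'-\xi\mid A,A']$. ∎

### Proof of Corollary 1

For any private procedure, the two output laws are at total variation distance less than $1-2\delta$. If the second term attains the maximum, this is Theorem 1(a). Otherwise $\operatorname{KL}<\Lambda_\delta$, and we use the Bretagnolle–Huber inequality $\operatorname{TV}\le\sqrt{1-e^{-\operatorname{KL}}}$.

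For $r<\phi$, the events $\{L(\mu,Y)\le r\}$ and $\{L(\mu',Y)\le r\}$ are disjoint. So (1) would force a distance of at least $1-2\delta$. ∎

### Proof of Lemma 1

*(a)* Each coordinate of $V$ has Fisher information $\pi^2/\rho^2$. De Bruijn's identity [21] states that, for an independent standard Gaussian vector $G$,
$$\mathsf h(V+G)-\mathsf h(V)=\frac12\int_0^1\mathcal J(V+\sqrt tG)\,dt,$$
where $\mathcal J$ is the trace of the Fisher information. The left side equals $I(X;X+V)$. Convolution does not increase $\mathcal J$, which proves (a).

*(b)* Let $\omega$ be a unit-intensity Poisson process of points $(v,y,t)\in\mathbb R^d\times(0,\infty)^2$. The region $\mathcal R_x=\{(v,y):y\le f_\rho(v-x)\}$ has volume one. Among the points over $\mathcal R_x$, take the point $(v^*,y^*,t^*)$ with least $t$, and set $Q_\omega(x)=v^*$. On the null event that this is undefined, set $Q_\omega(x)=x$. The error bound is immediate.

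Given $X$, the pair $(v^*,y^*)$ is uniform on $\mathcal R_X$, and $t^*$ is an independent exponential variable of mean one. In particular, $v^*-X\sim f_\rho$. Let $p$ be the marginal density of $v^*$, and put
$$l=\Big\lceil\log^+\frac{f_\rho(v^*-X)}{p(v^*)}\Big\rceil.$$
The negative part of this logarithm has mean at most $\mathbb E[p(v^*)/f_\rho(v^*-X)]\le1$. Hence $\mathbb El\le I(X;v^*)+2$.

The selected point lies over the region $\{y\le e^lp(v)\}$, whose volume is $e^l$. Let $W$ count the points over this region with $t<t^*$. None of them lies over $\mathcal R_X$. Given $(X,v^*,y^*,t^*)$, the variable $W$ is therefore Poisson with mean at most $t^*e^l$. Thus $\mathbb E[W\mid l]\le e^l$.

The triple $(\omega,l,W)$ determines $v^*$. By (6),
$$H(v^*\mid\omega)\le H(l)+H(W\mid l)\le C(1+\mathbb El).$$
Part (a) completes the proof. ∎

### Proof of Lemma 2

Condition on $U$ if it is used. Let $\mathcal I_{j,u}$ be the open interval with center $w_j(1+u/q)$ and radius $w_j/(2q)$. These intervals are pairwise disjoint, and $\mathcal I_{j,u}\subset(w_j,3w_j)$. We use three terms:

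- A test is *ambiguous* if the gap of the tested arm lies in its interval $\mathcal I_{j,u}$.
- An outcome sequence is *regular* if each unambiguous test drops its arm exactly when the gap exceeds the threshold.
- Phase $j$ is *clean* if all its empirical means have error below $w_j/(4q)$.

As long as all phases are clean, the optimal arms stay active and $b_j-\hat\mu_a$ differs from the gap by less than $w_j/(2q)$. The outcomes then form a prefix of a regular sequence.

Let $W=j-J$ if $j$ is the first unclean phase in time, and let $W=0$ if there is none. Since $w_j/(4q\sigma_j)\ge2^{j-J}y$ and $y\ge1$,
$$\mathbb EW\le\sum_{i\ge1}2Ki\,e^{-4^iy^2/2}\le Ke^{-y^2}.$$
On $\{W=0\}$ the conclusions of (a) hold, which proves (a).

Let $R$ be the number of regular sequences. Given $W$, the outcome sequence takes at most $R\,2^{KW}$ values. By (6) and $Ke^{-y^2/2}\le1$,
$$H(O)\le\log R+K\,\mathbb EW+3\sqrt{\mathbb EW}\le\log R+\tau.$$

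*(b)* Let $\beta(u)$ count the arms whose gap lies in $\bigcup_j\mathcal I_{j,u}$. Given $U=u$, we have $R\le2^{\beta(u)}$. Disjointness gives $\sum_u\beta(u)\le K$, so $\mathbb E\beta(U)\le1$.

*(c)* In a regular sequence, an active arm passes phase $j$ if its gap is at most $w_j$, and fails if its gap is at least $3w_j$. At most one phase falls between these cases. At a given test position, the pass counts of any arm in two regular histories therefore differ by at most one.

The pass counts determine the history. So distinct regular histories use distinct offsets at that position. Each gap lies in at most one interval $\mathcal I_{j,u}$, and hence each suboptimal arm creates at most one branching node in the binary tree of regular sequences. Optimal arms create none. Thus $R\le K$. ∎

### Proof of Lemma 3

Each nonfinal round multiplies the number of contenders by at most $2/k\le1/2$. These rounds therefore have at most $4K/k$ groups in total. This gives at most $k^{4K/k}\le e^{4K/\sqrt k}$ action sequences. The norm of the count vector is at most $\sum_ii^4n\sqrt{2^{1-i}K}\le Cn\sqrt K$.

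In round $i$, consider the group containing the best contender, with ties broken by index. In the final round, this group consists of all contenders. Let $D_i$ be its largest absolute standardized error, and put $D_i=0$ after the tournament ends. Then $\mathbb Ee^{D_i^2/4}\le\sqrt2\,k$.

Round $i$ lowers the best remaining mean by at most $2D_i/(i^2\sqrt n)$. In the final round, $b$ is within $D_i/(i^2\sqrt n)$ of the best contender's mean. Take $D=(6/\pi^2)\sum_iD_i/i^2$ and apply Jensen's inequality. ∎

### Proof of Theorem 2

Apply Corollary 1 to the means $\pm u/2$ with $\phi=u^2/4$, and let $u$ increase to its permitted limit. This gives the lower bound.

For the upper bound, release $\hat\theta=\bar R+V/\sqrt T$, where $\bar R$ is the sample mean, $V\sim f_\rho$ and $\rho=\pi/\sqrt{2\varepsilon}$. Lemma 1(a), applied to $X=\sqrt T\bar R$, gives privacy. With probability at least $1-\delta$, the absolute error is at most $(\sqrt{2\log(2/\delta)}+\rho)/\sqrt T$. ∎

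### Proof of Theorem 3(a)

We first show that small regret forces a long, nearly flat stretch in the distribution function of a pull count. This step does not use privacy.

**Lemma 4.** For $0<\eta\le1/2$ and $D\ge1$, there is $M_*=M_*(\eta,D)\ge1$ with the following property. Let a procedure satisfy (1), and suppose that:

- $\mu$ equals $1$ on a set $B$ of $l\ge2$ arms and lies in $[0,1-g]$ elsewhere, where $0<g\le1$;
- $E$ is determined by the first $t'$ actions, and $g\sqrt{t'}\le\eta$;
- $\alpha=\mathbb P_\mu(E)$ satisfies $\alpha/l\ge\delta+3\eta$;
- $t$ is an integer with $t'\le t\le T$ and $t>lM_*\max\{r/g,g^{-2}\}$.

Put $p=\alpha(1-1/l)+2\eta$. For $a\in B$, let $X_a$ count the rounds $s\le t$ with $A_s\notin B\setminus\{a\}$, and define
$$F^a_\Delta(x)=\mathbb P_{\mu-\Delta e_a}(E,\ X_a\le x).$$
Then there are $a\in B$, $\Delta\in(t^{-1/2},g]$ and $x\ge0$ such that
$$p-\eta\le F^a_\Delta(x)\le F^a_\Delta(x+2D/\Delta^2)<p.\tag{9}$$

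*Proof.* By (3), $F^a_\Delta(t)\ge\alpha-\eta\ge p+\delta$ for $0\le\Delta\le g$. Thus (9) forces $2D/\Delta^2<t$, and it suffices to find a solution with $\Delta\in(0,g]$.

Suppose there is none. Fix $a$ and drop the superscript. For all $\Delta\in(0,g]$ and $x\ge0$,
$$F_\Delta(x)\ge p-\eta\quad\Longrightarrow\quad F_\Delta(x+2D/\Delta^2)\ge p.\tag{10}$$
The count $X_a$ includes all pulls of $a$ up to round $t$. So (5), for the procedure stopped at $t$, applies to the events below.

*Step 1: moving toward the tie.* Put $b=2D/\eta$ and $y(\Delta)=\sqrt{r/g}+b/\Delta$. Call $\Delta$ *good* if $F_\Delta(y(\Delta)^2)\ge p$. Under $\mu-ge_a$ the regret is at least $gX_a$, so (1) shows that $g$ is good.

Let $\Delta$ be good, and set $\Delta'=\Delta-\eta/y(\Delta)\ge\Delta/2$. By (5), $F_{\Delta'}(y(\Delta)^2)\ge p-\eta$. Moreover,
$$y(\Delta')^2-y(\Delta)^2\ge2y(\Delta)\,b\,\frac{\Delta-\Delta'}{\Delta\Delta'}=\frac{4D}{\Delta\Delta'}\ge\frac{2D}{\Delta'^2}.$$
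By (10), $\Delta'$ is good. Iterating gives a decreasing sequence of good values with successive ratios at least $1/2$. It tends to zero, because the step size is bounded below on any interval bounded away from zero.

*Step 2: accumulating probability at the tie.* Put
$$x_0=\max\{r/g,g^{-2}\},\qquad M=(1+2b/\eta)^2,\qquad\gamma=\eta^2e^{-M\eta^2}.$$
For $x\ge x_0$, Step 1 provides a good $\Delta\in[\eta/(2\sqrt x),\eta/\sqrt x]$. Then $y(\Delta)^2\le Mx$, so $F_\Delta(Mx)\ge p$.

Suppose $F_0(x)\le p-2\eta$. The first part of (5) gives $F_\Delta(x)\le p-\eta$. Thus $E\cap\{x<X_a\le Mx\}$ has probability at least $\eta$ under $\mu-\Delta e_a$. The second part of (5) gives
$$F_0(Mx)-F_0(x)\ge\gamma.$$
Set $M_*=M^{\lceil1/\gamma\rceil}$. Since $F_0\le1$, this increase cannot occur at all of $x_0,Mx_0,\dots,M_*x_0$. By monotonicity, $F_0(M_*x_0)>p-2\eta$.

*Step 3: contradiction.* We have shown that $\mathbb P_\mu(E,\ X_a>M_*x_0)<\alpha/l$ for every $a\in B$. But $\sum_{a\in B}X_a\ge t>lM_*x_0$, so these $l$ events cover $E$. This contradicts $\mathbb P_\mu(E)=\alpha$. ∎

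Now let an $\varepsilon$-MI-private procedure satisfy (1). We have $r\ge1$. Otherwise the models $e_1$ and $e_2$ would force both $\mathbb P(A_1=1)$ and $\mathbb P(A_1=2)$ to exceed $1/2$, although the law of $A_1$ does not depend on the model.

Fix a small $\eta\le(1/k-\delta)/3$, depending only on $(k,\delta,\varepsilon)$ and specified at the end. Put $D=\max\{1,64\varepsilon/\eta\}$ and $t_0=1$, and define
$$g_i=\frac\eta{\sqrt{t_{i-1}}},\qquad t_i=1+\big\lfloor kM_*\max\{r/g_i,g_i^{-2}\}\big\rfloor.$$
By induction, $t_i\le C_i\,r^{2-2^{1-i}}$, with $C_i$ depending only on $(i,k,\delta,\varepsilon)$. It therefore suffices to prove $t_{k-1}>T$. Suppose instead that $t_{k-1}\le T$.

*Construction.* Let $B_0=[k]$. Let $\mu^0$ equal $1$ on $B_0$ and $0$ elsewhere, and let $E_0$ be the sure event. For $i=1,\dots,k-1$, apply Lemma 4 with
$$(\mu,B,E,g,t',t)=(\mu^{i-1},B_{i-1},E_{i-1},g_i,t_{i-1},t_i),$$
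obtaining $a_i,\Delta_i,x_i$. Set $B_i=B_{i-1}\setminus\{a_i\}$ and $\mu^i=\mu^{i-1}-\Delta_ie_{a_i}$. Let $X^{(i)}$ count the pulls outside $B_i$ up to round $t_i$, and put
$$E_i=E_{i-1}\cap\{X^{(i)}\le x_i+D/\Delta_i^2\}.$$
By (9) and induction,
$$\frac{k-i}k\le\mathbb P_{\mu^i}(E_i)\le\frac{k-i}k+2i\eta.$$
Also $g_{i+1}\le\Delta_i/2$, because $\Delta_i>t_i^{-1/2}$. Together with $\Delta_i\le g_i$, these facts verify the hypotheses of the next application.

Work now under $\mu=\mu^{k-1}$. Since $\|\mu-\mu^i\|_\infty\le g_{i+1}$, (3) and (9) give
$$\Big|\mathbb P_\mu(E_i)-\frac{k-i}k\Big|\le2k\eta,\qquad\mathbb P_\mu\big(E_{i-1},\ x_i<X^{(i)}\le x_i+2D/\Delta_i^2\big)\le2\eta.\tag{11}$$
Let $G=\max\{i:E_i\text{ occurs}\}$. Each of its $k$ values has probability within $4k\eta$ of $1/k$.

*Decoding.* Take $A'$ from Theorem 1(c), and use primes for quantities computed from $A'$. Means in $B_i$ exceed means outside $B_i$ by at least $\Delta_i/2$. Hence
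$$\mathbb E|X^{(i)}-X'^{(i)}|\le\frac4{\Delta_i^2}\,\mathbb E\|\mu_A-\mu_{A'}\|_2^2\le\frac{64\varepsilon}{\Delta_i^2}.$$

If $G\ne G'$, consider the first $i$ at which $A$ and $A'$ disagree about $E_i$. Either the second event in (11) occurs, or $|X^{(i)}-X'^{(i)}|>D/\Delta_i^2$. The latter has probability at most $\eta$ by Markov's inequality. Thus $\mathbb P(G\ne G')\le3k\eta$.

Let $h_2$ denote binary entropy, and assume $3k\eta\le1/2$. Data processing and Fano's inequality give
$$\varepsilon\ge I(G;G')\ge H(G)-h_2(3k\eta)-3k\eta\log k.$$
As $\eta\to0$, the right side is at least $\log k-o(1)$, where the error depends only on $k$ and $\eta$. Since $\varepsilon<\log k$, a sufficiently small $\eta$ gives a contradiction. ∎

### Proof of Theorem 3(b)

The case $T=1$ is trivial. Otherwise take $n=16^m\in[T,16T)$ and run the routine of Lemma 2(c) with
$$J=0,\qquad\tau=\min\{\delta,\varepsilon-\log K\},\qquad y=\sqrt{2\log(4K/\tau)},\qquad w_0=2^{K+2}y/\sqrt n.$$
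Afterwards play the surviving arm of least index. The leakage is at most $H(O)\le\log K+\tau\le\varepsilon$. By Lemma 2(a), with probability at least $1-\delta$ the regret is at most
$$K+\sum_{j=2}^m3Kn_{j-1}w_j+3Tw_1\le CK2^Ky\sqrt T.\qquad∎$$

### Proof of Theorem 4(a)

Let a private procedure satisfy (1), with $r>0$. If $\varepsilon\le1/2$, monotonicity and Theorem 3(a) with $(k,\delta,\varepsilon)=(2,1/4,1/2)$ give $r\ge cT$. So assume $\varepsilon>1/2$. Put
$$\ell=\log(1/\delta),\qquad k=K-1,\qquad\Delta=16r/T.$$
We may assume $\Delta\le1/4$, since otherwise $r\ge T/64$. By (1),
$$\mathbb P_\mu(N_a\le T/2)\le\delta\quad\text{whenever arm $a$ leads all others by at least }\Delta.\tag{12}$$

Consider the models $\mu_1=1/2$ and $\mu_a=1/2-u_a$ for $a\ge2$, where $u\in[0,1/2]^k$. For a real $n\in(0,T/2]$, let $f_a(u)=\mathbb P_\mu(N_a>n)$. The sum $\sum_au_a\mathbf 1\{N_a>n\}$ is at most $r/n$ with probability at least $1-\delta$, and it never exceeds $\sum_au_a$. Hence
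$$\sum_{a\ge2}u_a\big(f_a(u)-\delta\big)\le r/n.\tag{13}$$

Suppose that raising arm $a$ by $h\le2\Delta$ makes it lead by at least $\Delta$, and that $nh^2\le\ell/4$. Then (5) and (12) give
$$f_a(u)\ge1-\delta^{3/8}\ge2/5.\tag{14}$$

*Step 1: the non-private term.* Take all $u_a=\Delta$, $h=2\Delta$ and $n=\min\{T/2,\ell/(16\Delta^2)\}$. Equations (13) and (14) give $kn\le5T/12$. So the second term attains the minimum, and
$$\Delta^{-2}\le8T/(k\ell).\tag{15}$$
This is $r\ge c\sqrt{KT\ell}$.

Let $C_0$ be a large universal constant. If $\kappa\le C_0\ell$, then $\Gamma+\kappa\le(1+2C_0)\ell$, and the claim follows. From now on assume $\kappa>C_0\ell$, with $C_0$ large enough that $\Gamma\le\kappa/7$.

*Step 2: privacy limits the response to the gaps.* Reset
$$n=\frac\Gamma{64\Delta^2},\qquad w=\min\Big\{\frac12,\ \frac1{20}\sqrt{\frac\kappa n}\Big\}.$$
Since $\Gamma\le\ell+\log(1+2K)\le3k\ell$, (15) gives $n\le T/2$. Also $\Delta\le w\le\Delta\sqrt\kappa$.

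Draw $u$ uniformly from $[0,w]^k$. With $v_a$ from Theorem 1(b), define
$$F(s)=\frac1k\sum_{a\ge2}\mathbb E[f_a\mid u_a=s],\qquad V(s)=\frac1k\sum_{a\ge2}\mathbb E[v_a\mid u_a=s],$$
where each expectation integrates over the other coordinates. Then
$$\int_0^wV(s)\,ds\le\frac{w\varepsilon}{2k}\le\frac w\kappa.\tag{16}$$

Each $f_a$ is smooth with bounded derivatives, being a Gaussian average of a bounded function of the reward table. Letting $h\to0$ in Theorem 1(b) gives $|\partial f_a/\partial u_a|\le\sqrt{nv_a}$. By Jensen's inequality, $|F'|\le\sqrt{nV}$. Thus (16) and Cauchy–Schwarz yield
$$\int_0^w|F'(s)|\,ds\le w\sqrt{n/\kappa}\le\frac1{20}.\tag{17}$$

*Step 3: $F\ge2/5$ at some point.* If $\Gamma\le2\ell$, apply (14) with $u_a=0$ and $h=\Delta$ to get $F(0)\ge2/5$.

Otherwise $\Gamma\le2\log(1+\kappa)$. By (16), some $s_0\in[0,\Delta]$ has $V(s_0)\le w/(\Delta\kappa)\le\kappa^{-1/2}$. Apply Theorem 1(b) with $h=2\Delta$, use (12), and average. This gives
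$$1-F(s_0)\le\delta+\sqrt{V(s_0)e^{\Gamma/16}}\le\frac14+\kappa^{-1/4}(1+\kappa)^{1/16}\le\frac35$$
for large enough $C_0$.

*Step 4: conclusion.* By (17), $F\ge7/20$ throughout $[0,w]$. Averaging (13) over $u$ gives $r\ge knw/20$. Recall that $n=\Gamma T^2/(2^{14}r^2)$.

If $w=1/2$, then $r^3\ge cK\Gamma T^2$. Otherwise $r\ge cK\sqrt{\kappa n}$, so $r^2\ge cKT\sqrt{\kappa\Gamma}$. Since $\Gamma\le\kappa$, either case gives $r\ge c\Psi$. ∎

### Proof of Theorem 4(b)

Let $\lambda\ge2$ and $m\ge0$ be integers, chosen at the end. Use the notation (2), with
$$\Gamma'=\log(\lambda/\delta),\qquad z=\sqrt{\Gamma'+\lambda},\qquad w_j=22\cdot2^jz\sigma_j,$$
$$J=\min\{m,\lceil2\log_2K\rceil\},\qquad s_j=\min\{4^j\lambda,K\}.$$
The policy draws $U$ uniformly from $[K]$ and runs four stages.

1. **Coarse elimination.** Run the routine of Lemma 2(b), leaving an active set $B_J$. This stage is empty if $J=m$.
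2. **Pilot.** Pull each $a\in B_J$ another $n_J$ times. Round its empirical mean down to the grid $K^2\sigma_J(\mathbb Z+U/K)$, and call the result $\nu_a$.
3. **Fine elimination.** For $j=J,\dots,1$:
   - Run an $(n_j,s_j^2)$-tournament on $B_j$. Round its value $b$ down to a multiple $\tilde b_j$ of $\sqrt{s_j}\,\sigma_j$.
   - Pull each active arm $n_j$ more times. Set $\tilde\mu=\sigma_jQ(\hat\mu/\sigma_j)$, where $Q$ is a map from Lemma 1(b) with $d=|B_j|$ and $\rho=\sqrt{s_j}$.
   - Keep $B_{j-1}=\{a\in B_j:\tilde b_j-\tilde\mu_a\le w_j\}$. If this set is empty, keep $B_j$.
4. **Commitment.** Run an $(n,s_0^2)$-tournament on $B_0$ and play its winner from then on.

We call the last tournament phase $0$. The maps $Q$ are selected in Step 3, using the pilot.

*Step 1: regret, for any selection of the maps.* If $J<m$, Lemma 2 applies with $y=5Kz$, and then $\tau\le\delta/2$.

Fix an optimal arm $a^\star$. For $j\le J$, let $D_j$ be the variable of Lemma 3 for phase $j$. Let $\zeta_j$ be the vector of standardized errors of $\hat\mu$ in that phase, with zeros for inactive arms and with $\zeta_0=0$. Each of
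$$X=D_j,\qquad X=|\zeta_{j,a^\star}|,\qquad X=\|\zeta_j\|_2/\sqrt K$$
satisfies $\mathbb Ee^{X^2/4}\le2s_j^2$, the last by Jensen's inequality. All of them are at most $4\cdot2^j\sqrt{\Gamma'}$, for every $j\le J$, except with probability at most
$$\sum_{j\ge0}6\cdot16^j\lambda^2(\delta/\lambda)^{4^{j+1}}\le\delta/2.$$
Work on this event and on the event of Lemma 2(a).

Suppose $a^\star\in B_j$ in a fine phase. Since $\sqrt{s_j}\le2^jz$,
$$|\tilde b_j-\mu^\star|\le17\cdot2^jz\sigma_j,\qquad|\tilde\mu_{a^\star}-\mu^\star|\le5\cdot2^jz\sigma_j.$$
So $a^\star$ survives, and each survivor $a$ has gap at most $2w_j+\sigma_j|\zeta_{j,a}|$. After any phase $j\ge1$, coarse or fine, the vector of surviving gaps therefore has norm at most $3w_j\sqrt K$.

Count the pilot as part of phase $J$. By Lemma 3 and Cauchy–Schwarz, phase $j-1$ costs at most
$$CKn_{j-1}w_j\le CKz\sqrt n\,2^{-j}.$$
Phase $m$ costs at most $CK$. All phases together make at most $CKn$ pulls, each costing at most one. The final winner has gap at most $16\sqrt{\Gamma'/n}$. With probability at least $1-\delta$, the regret is thus at most
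$$C\Big(K\min\{n,z\sqrt n\}+T\sqrt{\Gamma'/n}\Big).\tag{18}$$

*Step 2: entropy given random maps.* Fix a starting set $B_J=B$ and any $\mu\in\mathbb R^B$. Let $W$ record the tournament actions, the active sets and the final winner in stages 3 and 4. By Lemma 3, $W$ takes values in a fixed set of size at most $e^G$, where $G=CK^2$.

Let $\omega$ consist of independent seeds from Lemma 1(b), one for each phase and dimension. Write $\mathcal H(\mu,\omega)\in[0,G]$ for the entropy of $W$ when these seeds are fixed. Given the past, phase $j$ contributes at most three terms to $\mathbb E_\omega\mathcal H$:

- The tournament actions contribute at most $4K/s_j$, by Lemma 3.
- The value $\tilde b_j$ contributes at most $C$. Indeed, $\mathbb ED_j\le2\sqrt{\log(2s_j^2)}\le C\sqrt{s_j}$. So the grid index of $\tilde b_j$ has bounded expected distance from that of $\max_{a\in B_j}\mu_a$, and (6) applies.
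- The vector $\tilde\mu$ contributes at most $C(1+K/s_j)$, by Lemma 1(b), since the seeds of phase $j$ are independent of the past.

The final winner adds at most $\log K$. Since $\sum_{j\le J}K/s_j\le J+1+2K/\lambda$,
$$\mathbb E_\omega\mathcal H(\mu,\omega)\le H_0:=C(K/\lambda+\log K).\tag{19}$$

*Step 3: a short list of seeds.* The seed's own randomness also contributes to $H(A)$, so we must reduce it. For each of the countably many pairs $(B,\nu)$, consider the box
$$\mathcal B_\nu=\{\mu\in\mathbb R^B:\|\mu-\nu\|_\infty\le2K^2\sigma_J\}.$$
Its side length is at most $16K^6/\sqrt n$.

The record $W$ depends on at most $CKn$ pulls. By (3), maximal coupling and Fano's inequality,
$$|\mathcal H(\mu,\omega)-\mathcal H(\mu',\omega)|\le\log2+CG\sqrt{Kn}\,\|\mu-\mu'\|_\infty.$$
So the box contains a grid of at most $(CK^9)^K$ points such that moving to the nearest grid point changes $\mathcal H$ by at most $2$, for every $\omega$.

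Draw $N=\lceil CK^6\rceil$ independent copies of $\omega$. By (19) and Hoeffding's inequality, their average entropy at a given grid point exceeds $H_0+1$ with probability at most $e^{-2N/G^2}$. For large enough $C$, a union bound shows that there is a deterministic list $\omega_1,\dots,\omega_N$, depending on $(B,\nu)$, with
$$\frac1N\sum_{i=1}^N\mathcal H(\mu,\omega_i)\le H_0+3\qquad\text{for all }\mu\in\mathcal B_\nu.\tag{20}$$
After the pilot, the policy draws an independent uniform $V\in[N]$ and uses the $V$th seed in the list for $(B_J,\nu)$.

*Step 4: total leakage.* The $K$ possible pilot grids partition $K\sigma_J\mathbb Z$. For each arm $a$, at most one value of $U$ places a grid point at distance less than $K\sigma_J/2$ from $\mu_a$. For that value, (6) bounds the entropy of $\nu_a$ by $C$.

For any other value of $U$, the grid index of $\nu_a$ differs from that of $\mu_a$ by an integer whose absolute mean is at most
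$$\mathbb E\big[(1+|\zeta|)\mathbf 1\{|\zeta|\ge K/2\}\big]\le C/K^2,\qquad\zeta\sim\mathcal N(0,1).$$
The entropy is then at most $C/K$. Summing these bounds over all $a\in[K]$ and averaging over $U$ gives $H(\nu\mid U,O)\le C$.

The true means of the active arms lie outside $\mathcal B_\nu$ with probability at most $2Ke^{-K^4/2}$. Stages 3 and 4 use fresh samples, so (20) gives
$$H(W\mid B_J,\nu,V)\le H_0+3+2GKe^{-K^4/2}\le H_0+C.$$
The actions are a function of $(O,W)$. With Lemma 2(b),
$$I(S;A)\le H(U)+H(O\mid U)+H(\nu\mid U,O)+\log N+H_0+C\le C_1(K/\lambda+\log K)$$
for a universal constant $C_1$.

*Step 5: parameters.* Take $\lambda=2+\lceil2C_1\kappa\rceil$. The policy is $\varepsilon$-MI-private whenever $\varepsilon\ge2C_1\log K$. Moreover, $\Gamma'\le C\Gamma$ and $z^2\le C(\Gamma+\kappa)$.

Consider the two target values $(T\sqrt{\Gamma'}/K)^{2/3}$ and $T\sqrt{\Gamma'}/(Kz)$ for $n$. If a target is at least one, round it down to a power of $16$. Then (18) gives, respectively,
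$$C(K\Gamma')^{1/3}T^{2/3}\qquad\text{and}\qquad C\sqrt{KT}\,(\Gamma'z^2)^{1/4}.$$
If a target is below one, its displayed bound is at least $T$. A constant policy has zero leakage and regret at most $T$, so the bound holds in that case too. The best of these policies gives $\mathfrak M(\delta;\varepsilon)\le C\Psi$. ∎
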